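# Online Learning in Linear Mixture Distributionally Robust MDPs: A Classification of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear mixture distributionally robust Markov decision process (DRMDP), transitions are mixtures of $d$ known basis modes, and an adversary perturbs the unknown mixture weights. Liu and Xu introduced this model, analyzed it offline, and left online learning open. We determine its minimax regret, taken over rewards and weights, for every collection of modes in which some action has known dynamics. First, for every $f$-divergence and every number of episodes $K$, one algorithm matches an explicit lower bound at each weight vector, up to factors polynomial in the model size and $\log K$. It needs no coverage, fail-state or minimum-probability assumption. Second, we show that only finitely many rates occur. Under the $\chi^2$ divergence, the minimax regret of a nontrivial model is $K^{1/2}$, $K^{2/3}$, $K^{3/4}$, $K^{4/5}$ or $K$, up to one logarithm. A linear-algebraic condition on the modes decides which, and all five occur with three modes and two stages. We obtain the corresponding lists for total variation, for the Kullback–Leibler divergence, and for all power divergences of order greater than one. In these cases the algorithm is computationally efficient and attains the correct rate, although determining that rate is NP-hard.

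## 1 Introduction

A policy trained in a simulator often has to work in an environment with different dynamics. A DRMDP [14, 22] prepares for this by scoring a policy at the least favorable kernel in a set around the source dynamics. An unstructured set can contain many implausible kernels, and the resulting policy is then too cautious.

Liu and Xu [20] proposed a structured alternative. Each transition is a mixture of known modes, and only the mixture weights can shift. They proved offline guarantees under coverage assumptions, using a planning oracle. Their first open problem is to learn in this model by interacting with the source domain. They also ask for algorithms that are efficient both statistically and computationally.

Without robustness, every linear mixture MDP admits $\tilde O(\sqrt K)$ regret [2, 24]. Robustness changes this because the active mode is never observed. Observations depend linearly on the weights, while the robust value depends on them nonlinearly and can be very sensitive to rare modes. Running a policy may therefore reveal its robust value quickly, slowly or not at all, and a clearly suboptimal policy may reveal more. We ask:

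> ***Given the basis modes and the divergence, what is the smallest achievable robust regret?***

Our contributions are as follows.

- **A characterization for every $f$-divergence.** We define a quantity $M_K(\theta)$ that compares the loss caused by an error in the weights $\theta$ with the cost of detecting it. Our algorithm has regret $\tilde O(d^2H^2+d^2S^2H^5M_K(\theta))$, where $S$ is the number of states and $H$ the horizon. For a suitable reward, every algorithm has regret $\Omega(M_K(\theta))$ at $\theta$ or at one alternative (Theorems 4.2 and 4.3).
- **A classification of all collections of modes.** The worst case of $M_K$ is governed by six types of observability. They give five rates for $\chi^2$, at most six for each power divergence, three for total variation (TV), and $K/\log K$ or $K$ for Kullback–Leibler (KL) (Theorems 5.2 and 5.4). In particular, we obtain a necessary and sufficient condition for sublinear regret.
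- **Efficiency.** For these divergences, the algorithm solves polynomially many convex programs and uses no planning oracle. Its analysis rests on a potential lemma for the Hellinger distance between mixtures that requires no lower bound on probabilities (Lemma A.1).

**Notations.** We write $[n]=\{1,\dots,n\}$, $\Delta^{d-1}$ for the probability simplex in $\mathbb R^d$, and $\mathbf e_i$ for its vertices. For $U\subseteq[d]$, $\mathbf 1_U$ is the indicator vector and $u(U)=\langle \mathbf 1_U,u\rangle$. Scalar functions act on vectors entrywise. For nonnegative vectors, $\mathrm{hel}(p,p')=\frac12\|\sqrt p-\sqrt{p'}\|_2^2$. The notation $\tilde O$ hides logarithmic factors.

## 2 Related works

Online robust reinforcement learning has mostly been studied in tabular and $d$-rectangular models. Liu and Xu [19] and Lu et al. [21] obtain $\sqrt K$ regret for TV sets under fail-state conditions, and [21] shows that regret can otherwise be linear. He et al. [12] bound tabular regret from above and below through a supremal visitation ratio. Ghosh et al. study tabular $\chi^2$ and KL sets [9], and general function approximation under a distribution-mismatch coefficient [10]. Latham and Moharrami [17] treat average reward and show that the KL backup is not uniformly Lipschitz. To our knowledge, no earlier work determines online rates when the divergence is placed on latent mixture weights.

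The model for our result is the classification of partial monitoring games by Bartók et al. [3], extended to linear feedback by Kirschner et al. [16]. Our on-policy and off-policy conditions parallel their local and global observability. The additional rates come from an intermediate grade of observability at the boundary of the simplex.

Several tools are borrowed. Choosing policies by a ratio of regret to information follows information-directed sampling [16, 23]. The quantity $M_K$ is related to the Graves–Lai program [11], the Hellinger modulus [6] and the decision–estimation coefficient [8]. Likelihood confidence sets are standard [18]. Lemma A.1 replaces the determinant in the elliptical potential lemma [1] by an integral of the kind used for universal portfolios [5]. Compton et al. [4] study the local Hellinger entropy of mixtures for density estimation.

## 3 Online linear mixture DRMDPs

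The state and action spaces $\mathcal S,\mathcal A$ are finite, $S=|\mathcal S|$, the horizon is $H\ge2$, and the initial state $s_1$ is fixed. Each pair $z=(s,a)$ has $d$ known distributions $\phi_1(\cdot|z),\dots,\phi_d(\cdot|z)$ on $\mathcal S$. We call this collection the *dictionary*. The vectors $\phi(s'|z)\in[0,1]^d$, $s'\in\mathcal S$, are the *features* of $z$. Put $\phi^V(z)=\sum_{s'}\phi(s'|z)V(s')$.

Weights $\theta=(\theta_h)_{h\le H}$ in $\Delta^{d-1}$ define the nominal kernels $\langle\phi(\cdot|z),\theta_h\rangle$. For an $f$-divergence $D$ and a radius $\rho>0$, let
$$B(\xi)=\{q\in\Delta^{d-1}:D(q\|\xi)\le\rho\},\qquad \sigma(\xi,v)=\min_{q\in B(\xi)}\langle q,v\rangle .$$
As in [20], the uncertainty set $\mathcal U(\theta)$ contains the kernels $P_h(\cdot|z)=\langle\phi(\cdot|z),q_{h,z}\rangle$ with each $q_{h,z}\in B(\theta_h)$. Rewards $r_h(z)\in[0,1]$ are known. Policies are Markov and may be randomized. The robust value is the least expected return over $\mathcal U(\theta)$, and it satisfies
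$$V^\pi_h(s)=\sum_a\pi_h(a|s)\Big[r_h(s,a)+\sigma\big(\theta_h,\phi^{V^\pi_{h+1}}(s,a)\big)\Big],\qquad V^\pi_{H+1}=0.$$
We write $\mathbb E^\pi_P$ for expectation under $\pi$ and $P$, and $\mathbb E^\pi_\theta$ when $P$ is nominal.

Besides KL, we consider the power (Cressie–Read) divergences
$$D_\gamma(q\|\xi)=\sum_i\xi_i(q_i/\xi_i)^{1/(1-\gamma)}-1,\qquad 0<\gamma<1 .$$
The case $\gamma=1/2$ is $\chi^2$. For TV we assume $\rho<1$ and set $\gamma=1$.

**Interaction and learning goal.** The true weights $\theta^0$ are unknown. In episode $k$ the learner selects a policy $\pi^k$ and observes one nominal trajectory. With $V_1^\star=\max_\pi V_1^\pi$, define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big],\qquad \mathcal R_K=\inf_{\text{learner}}\ \sup_{r,\theta^0}\ \mathbb E\,\mathrm{Regret}(K).$$
The dictionary, horizon, divergence and radius are fixed in $\mathcal R_K$.

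**Assumption 3.1 (Default action).** There is an action $a^\circ$ such that, at every state, the $d$ modes of $(s,a^\circ)$ coincide.

An action that stops the system is an example. Only the lower bounds use this assumption. It gives the learner a decision that depends on the robust value. Some such condition is needed, since a model with one action has zero regret.

## 4 Algorithm and theoretical guarantees

For $\xi,\xi'\in\Delta^{d-1}$, let $\mathrm{hel}_z(\xi,\xi')$ be $\mathrm{hel}$ between the two nominal transitions at $z$, and let
$$G_z(\xi,\xi')=\max_{V\in[0,1]^{\mathcal S}}\big|\sigma(\xi,\phi^V(z))-\sigma(\xi',\phi^V(z))\big| .$$
Given $\theta$, let $m_h^\pi(s)=\max_{P\in\mathcal U(\theta)}\Pr^\pi_P(s_h=s)$.

**Definition 4.1.** A *test* at $\theta$ is a tuple $T=(\pi,h,s,\xi)$ with $\pi$ deterministic, $h<H$, $s\in\mathcal S$ and $\xi\in\Delta^{d-1}$. For any policy $\pi'$, set
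$$\varepsilon_T=m^\pi_h(s)\,G_{(s,\pi_h(s))}(\theta_h,\xi),\qquad I_T(\pi')=\mathbb E^{\pi'}_\theta\,\mathrm{hel}_{z_h}(\theta_h,\xi),$$
$$\mathrm{dev}_T(\pi')=\max_{P\in\mathcal U(\theta)}\Pr\nolimits^{\pi'}_P\big(a_{h'}\ne\pi_{h'}(s_{h'})\text{ for some }h'\le h\big).$$
For real $n>0$, define
$$M_n(T)=\inf_{\pi'}\frac{\varepsilon_T+\mathrm{dev}_T(\pi')}{1/n+I_T(\pi')},\qquad M_n(\theta)=\sup_TM_n(T).$$

Here $\varepsilon_T$ is the loss from confusing $\theta_h$ with $\xi$. A policy $\pi'$ gains information $I_T(\pi')$ and pays $\mathrm{dev}_T(\pi')$ for departing from $\pi$. The quantity $M_n(\theta)$ is nondecreasing in $n$.

Fix $\zeta\in(0,1)$ and set
$$\beta=1+\log(3H/\zeta)+d\log(dK+1),\qquad \Lambda=dH^2\beta\log(K+1),\qquad n=K/\Lambda .$$
Let $\alpha_0$ be the largest power of two not exceeding $1/(SH^2K)$.

**Algorithm 1.** In episode $k$, do the following. All recursions start from zero at stage $H+1$.

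1. *Confidence sets.* With $L_h(\xi)=\sum_{j<k}\log\langle\phi(s^j_{h+1}|z^j_h),\xi\rangle$, let
$$\mathcal C_h=\{\xi\in\Delta^{d-1}:L_h(\xi)\ge\max_{\Delta^{d-1}} L_h-\beta\}.$$
Let $\overline p_{h,z}(s')$ and $\underline p_{h,z}(s')$ be the maximum and minimum of $\langle\phi(s'|z),\xi\rangle$ over $\mathcal C_h$. Put $b_h(z)=\min\{1,\mathrm{hel}(\overline p_{h,z},\underline p_{h,z})\}$.

2. *Optimism.* Let $\pi$ be a deterministic greedy policy for
$$\overline V_h(s)=\max_a\Big[r_h(s,a)+\sup_{\xi\in\mathcal C_h}\sigma\big(\xi,\phi^{\overline V_{h+1}}(s,a)\big)\Big].$$

3. *Visitation.* Let $\overline{\mathcal U}$ contain the kernels with each $q_{h,z}\in\bigcup_{\xi\in\mathcal C_h}B(\xi)$. Compute $\overline m_h(s)=\max_{P\in\overline{\mathcal U}}\Pr_P^\pi(s_h=s)$.

4. *Candidates.* For each $\alpha\in\{\alpha_0,2\alpha_0,4\alpha_0,\dots,1\}$, put $\eta_h(s)=\min\{1,\alpha/\overline m_h(s)\}$ and compute
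$$W_h(z)=\min\Big\{1,\ b_h(z)+\max_{\xi\in\mathcal C_h}\langle\xi,\phi^{W_{h+1}}(z)\rangle\Big\},$$
$$W_h(s)=(1-\eta_h(s))W_h(s,\pi_h(s))+\eta_h(s)\max_aW_h(s,a).$$
The policy $\pi^\alpha$ takes the maximizing action with probability $\eta_h(s)$ and otherwise follows $\pi$. Let $W(\alpha)=W_1(s_1)$. Let $\mathrm{cost}(\alpha)$ be $\overline V_1(s_1)$ minus the least expected return of $\pi^\alpha$ over $\overline{\mathcal U}$.

5. *Selection.* Run the candidate minimizing $\mathrm{cost}(\alpha)/(1/n+W(\alpha))$.

Thus the algorithm explores most at the states that the adversary has least ability to reach.

**Theorem 4.2 (Upper bound).** There is an absolute constant $C$ such that, for every $f$-divergence, dictionary, reward and $\theta^0$, with probability at least $1-\zeta$ Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le C\Lambda\big(1+S^2H^3M_{K/\Lambda}(\theta^0)\big).$$

**Theorem 4.3 (Lower bound).** Let Assumption 3.1 hold. For every $f$-divergence, $\theta$ and $K$, there are a reward and weights $\theta'$, differing from $\theta$ in at most one stage, such that every learner satisfies
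$$\max\{\mathbb E_\theta\,\mathrm{Regret}(K),\ \mathbb E_{\theta'}\mathrm{Regret}(K)\}\ge c\,M_K(\theta).$$
Here $c>0$ is an absolute constant.

Since $\Lambda\ge1$, the worst-case regret of Algorithm 1 is $\tilde O(d^2H^2+d^2S^2H^5\mathcal R_K)$ for every such dictionary and every $K$. No condition number and no function of $\rho$ enters this comparison.

**Remark 4.4 (Computation).** The sets $\mathcal C_h$ are convex and $D$ is jointly convex. Steps 1, 3 and 4 therefore consist of polynomially many convex programs in $O(d)$ variables, which we treat as solved exactly.

For step 2, exchange the supremum over $\xi$ with the scalar dual variable in Lemma C.1. For a fixed dual variable, the problem is a linear optimization over $\mathcal C_h$. At fixed $\rho$ and $\gamma$, a grid of $\mathrm{poly}(K,H)$ dual values approximates the backup within $1/(KH)$. Rounding upward preserves optimism and adds at most $1/K$ to the cost bound (3) below, which changes only $C$.

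## 5 Classification of the minimax regret

We now evaluate $\sup_\theta M_K(\theta)$. In this section and Appendix B, constants may depend on the dictionary, $H$, the divergence and $\rho$, except in Corollary 5.3. They never depend on $K$, $r$ or $\theta$.

A *cut* of $z$ is a set $\{l\in[d]:\phi_l^V(z)\le y\}$ for some $V\in[0,1]^{\mathcal S}$ and $y\in\mathbb R$. It collects the modes that are least favorable for $V$.

For a word $w\in[d]^{h-1}$ and a deterministic policy $\pi$, let $R_h(w,\pi)$ be the set of pairs reached with positive probability at stage $h$ when mode $w_{h'}$ governs each stage $h'<h$. Put $R_h(w)=\bigcup_\pi R_h(w,\pi)$.

**Definition 5.1.** A *witness* is a tuple $(h,w,\pi,z,U,g)$ with $h<H$ such that:

- $z\in R_h(w,\pi)$ for KL and power divergences, and $z\in\bigcup_{w'}R_h(w',\pi)$ for TV;
- $U$ is a cut of $z$, and $g\in\mathbb R^d$ satisfies $g([d])=0$ and $g(U)\neq0$.

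A feature $x$ *detects* $g$ if $\langle x,g\rangle\ne0$. The *grade* of the witness on a set $R$ of pairs is

- $2$ if some feature of a pair in $R$ detects $g$ and is supported in $U$;
- $1$ if some feature of a pair in $R$ detects $g$, but no such feature is supported in $U$;
- $0$ otherwise.

The *type* of the witness is $(i,j)$, where $i$ is its grade on $R_h(w,\pi)$ and $j\ge i$ is its grade on $R_h(w)$.

The direction $g$ changes the total weight of the unfavorable modes. At grade 2, the change affects an outcome that only those modes can produce. At grade 1, it must be detected against noise from the other modes.

With $\bar\gamma=\min\{\gamma,1/2\}$, assign an exponent $\kappa_{ij}$ to each type.

| Type | $\kappa_{ij}$ | TV | $\chi^2$ |
|---|---|---|---|
| $(2,2)$ | $1-\bar\gamma$ | $1/2$ | $1/2$ |
| $(1,2)$ | $\frac1{1+\gamma}$ if $\gamma\le\frac12$, otherwise $\frac{3-2\gamma}{4-2\gamma}$ | $1/2$ | $2/3$ |
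| $(0,2)$ | $1/(1+\bar\gamma)$ | $2/3$ | $2/3$ |
| $(1,1)$ | $1-\gamma/2$ | $1/2$ | $3/4$ |
| $(0,1)$ | $2/(2+\gamma)$ | $2/3$ | $4/5$ |
| $(0,0)$ | $1$ | $1$ | $1$ |

If there is no witness, the modes agree at all pairs reachable before stage $H$, and $\mathcal R_K=0$.

**Theorem 5.2 (Classification).** Let Assumption 3.1 hold, and let $D$ be TV or a power divergence. Suppose a witness exists, and let $\kappa$ be the largest exponent of a witness. Then for all large $K$,
$$cK^\kappa\le\mathcal R_K\le CK^\kappa\log K .$$
Algorithm 1 with $\zeta=1/K$ attains the upper bound.

In particular, sublinear regret is possible exactly when, for all $(h,w,\pi,z,U)$ as in Definition 5.1, the vector $\mathbf 1_U$ lies in the span of the features of $R_h(w)$.

### 5.1 TV-divergence

For TV, grades 1 and 2 give the same exponents. The same algorithm also has guarantees that do not involve $S$.

Let $\Sigma_h^\pi=\mathbb E^\pi_{\theta^0}\sum_{s'}\phi(s'|z_h)\phi(s'|z_h)^\top$ and $\|x\|_{\Sigma^{-1}}=\sup\{\langle x,u\rangle:u^\top\Sigma u\le1\}$. Define
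$$C_{\rm on}=\sup_{\pi,\ h<H,\ P\in\mathcal U(\theta^0)}\ \mathbb E^\pi_P\max_{U\text{ cut of }z_h}\|\mathbf 1_U\|^2_{(\Sigma^\pi_h)^{-1}},$$
where $\pi$ is deterministic. Define $C_{\rm off}$ in the same way, with $\Sigma_h^\pi$ replaced by any fixed convex combination of the matrices $\Sigma_h^{\pi'}$.

**Corollary 5.3.** For TV, with probability at least $1-\zeta$, Algorithm 1 has regret
$$\tilde O\Big(d^2H^2+\min\big\{dH^3\sqrt{C_{\rm on}K},\ \ d^{2/3}H^{7/3}C_{\rm off}^{1/3}K^{2/3}\big\}\Big).$$

### 5.2 KL-divergence

**Theorem 5.4.** Let Assumption 3.1 hold, let $D$ be KL, and suppose a witness exists. Then $\mathcal R_K=\Theta(K)$ if some witness has type $(0,0)$, and $\mathcal R_K=\Theta(K/\log K)$ otherwise. Algorithm 1 with $\zeta=1/K$ attains these rates.

So no nontrivial choice of modes gives a uniform bound $O(K^{1-c})$ under KL. Such a bound requires restricting the weights or rewards, as the dual-variable assumption of [20] does.

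### 5.3 $\chi^2$-divergence

All five rates occur with $d=3$, $H=2$ and states $x_1,x_2,x_3$. Consider three actions, whose modes are as follows.

- *Clear:* $\phi_l=\delta_{x_l}$.
- *Noisy:* $\phi_l=\frac12\delta_{x_l}+\frac12\mathrm{Unif}(\mathcal S)$.
- *Aliased:* $\phi_1=\delta_{x_1}$, $\phi_2=\frac12(\delta_{x_1}+\delta_{x_2})$, $\phi_3=\delta_{x_2}$.

Every witness has grade 2 on the clear action and grade 1 on the noisy action. The choice $U=\{1\}$, $g=(1,-2,1)$ has grade 0 on the aliased action. Theorem 5.2 gives the following rates, up to a logarithm.

| Actions besides $a^\circ$ | Worst type | $\chi^2$ regret |
|---|---|---|
| clear | $(2,2)$ | $K^{1/2}$ |
| noisy, clear | $(1,2)$ | $K^{2/3}$ |
| aliased, clear | $(0,2)$ | $K^{2/3}$ |
| noisy | $(1,1)$ | $K^{3/4}$ |
| aliased, noisy | $(0,1)$ | $K^{4/5}$ |
| aliased | $(0,0)$ | $K$ |

**Remark 5.5.** The slow $\chi^2$ rates are caused by the mode being latent. If all modes are deterministic, each cut is a disjoint union of supports of indicator features, so every witness has type $(2,2)$.

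A lower bound on transition probabilities does not prevent slow rates. Under the noisy action all probabilities are at least $1/6$, yet a weight of order $K^{-1/2}$ is hard to detect and moves the robust value by order $K^{-1/4}$. We do not use the offline $K^{-1/2}$ bound stated for $\chi^2$ in [20], whose proof drops a square root in the term $\mathrm{II}_h$.

Algorithm 1 never computes the type, and in general it could not do so efficiently.

**Proposition 5.6.** For each divergence in this section, deciding whether $\mathcal R_K=\Theta(K)$ is NP-hard, even for $d=3$ and two actions.

## 6 Discussion and conclusion

The difficulty of online robust learning in a linear mixture model depends on how changes in the weight of unfavorable modes can be observed, both by the policy being evaluated and by other policies. This gives a finite list of rates, and one efficient algorithm attains all of them.

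Our lower bounds take the worst case over rewards, so a particular reward may be easier. The constants in Theorem 5.2 can be exponential in $H$, although the gap between Theorems 4.2 and 4.3 is polynomial. We do not know whether the factor $S^2$ in that gap can be removed. The proofs also use separate weights at each stage, and the classification for weights shared across stages remains open.

## A Proofs in Section 4

Constants in this appendix are absolute.

### A.1 A potential lemma

For $p\ge0$ let $\psi_p(y)=y^2/(p+|y|)$, with $\psi_0(0)=0$. Comparing denominators with $\max\{p,p'\}$ gives, for $p'\ge0$,
$$\tfrac14\psi_p(p'-p)\le(\sqrt{p'}-\sqrt p)^2\le2\psi_p(p'-p).\tag{1}$$

**Lemma A.1.** On $\mathbb R^d$, let $f_0(u)=\|u\|_1$ and $f_l(u)=\psi_{p_l}(\langle x_l,u\rangle)$ for $l\in[N]$. Put $F_l=f_0+\dots+f_l$. Suppose $F_N\le Lf_0$, and let $u_1,\dots,u_N$ satisfy $F_l(u_l)\le B$. Then
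$$\sum_{l=1}^Nf_l(u_l)\le32Bd\log L .$$

*Proof.* The map $x\mapsto x/(p+\sqrt x)$ is concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Concavity and subadditivity give
$$f(u+u')+f(u-u')\le2f(u)+2f(u')\tag{2}$$
for each $f=f_l$, including $f_0$ since $\psi_0=|\cdot|$. Hence (2) also holds for each $F_l$.

Let $Z_l=\int_{\mathbb R^d}e^{-F_l(u)/B}du$. Fix $l\ge1$, let $\nu$ have density $e^{-F_{l-1}/B}/Z_{l-1}$, and put $A=\{u:f_l(u)\ge f_l(u_l)/4\}$.

By (2), $f_l(u_l)\le2f_l(u)+2f_l(u\pm u_l)$. So $u\notin A$ implies that both $u\pm u_l$ lie in $A$. By the AM–GM inequality and (2),
$$\nu(u+u_l)+\nu(u-u_l)\ge2e^{-F_{l-1}(u_l)/B}\nu(u)\ge2\nu(u)/e .$$
Integrating over $u\notin A$ gives $\nu(A)\ge(1-\nu(A))/e$, so $\nu(A)\ge1/4$. Since $f_l(u_l)\le B$,
$$\log\frac{Z_{l-1}}{Z_l}\ge1-\frac{Z_l}{Z_{l-1}}=\mathbb E_\nu\big[1-e^{-f_l/B}\big]\ge\frac{1-e^{-f_l(u_l)/(4B)}}4\ge\frac{f_l(u_l)}{32B}.$$
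Sum over $l$ and use $Z_N\ge L^{-d}Z_0$. ∎

### A.2 Concentration

A superscript $k$ marks the objects computed in episode $k$.

**Lemma A.2.** With probability at least $1-\zeta$, we have $\theta^0_h\in\mathcal C_h^k$ for all $h,k$, and for all $h$,
$$\sum_{k=1}^K\mathbb E^{\pi^k}_{\theta^0}\,b_h^k(z_h)\le Cd\beta\log(K+1).$$

*Proof.* Fix $h$. Round each coordinate of $\xi\in\Delta^{d-1}$ up to a multiple of $1/(dK)$, obtaining $\xi^+$. There are at most $(dK+1)^d$ such vectors, and $\|\xi^+-\xi\|_1\le1/K$. Let $p_j,p_j^+,p_j^0$ be the mixtures at $z_h^j$ with weights $\xi,\xi^+,\theta_h^0$. Put $Y_j=(p_j^+/p_j^0)(s^j_{h+1})$. The products
$$\prod_{j<k}\frac{Y_j}{1+1/K},\qquad\prod_{j<k}\sqrt{Y_j}\,\exp\Big(\mathrm{hel}(p_j^+,p_j^0)-\frac1{2K}\Big)$$
are nonnegative supermartingales. For the second, use $\sum_{s'}\sqrt{p_j^+p_j^0}\le1+\frac1{2K}-\mathrm{hel}(p_j^+,p_j^0)$. By Ville's inequality and a union bound, with probability at least $1-2\zeta/3$ they stay below $e^{\beta-1}$ for all $h$, $\xi^+$ and $k$.

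The first bound gives $L_h^k(\xi)\le L_h^k(\xi^+)\le L_h^k(\theta_h^0)+\beta$, so $\theta_h^0\in\mathcal C_h^k$. If $\xi\in\mathcal C_h^k$, then $L_h^k(\xi^+)\ge L_h^k(\theta_h^0)-\beta$, and the second bound gives $\sum_{j<k}\mathrm{hel}(p_j^+,p_j^0)\le(3\beta-1)/2$. Since $\mathrm{hel}(p_j,p_j^0)\le2\,\mathrm{hel}(p_j^+,p_j^0)+1/K$,
$$\sum_{j<k}\mathrm{hel}(p_j,p_j^0)\le3\beta\qquad\text{for all }\xi\in\mathcal C_h^k .$$

Apply Lemma A.1 to the functions $f_{k,s'}(u)=\psi_{p_k^0(s')}(\langle\phi(s'|z_h^k),u\rangle)$, ordered by episode. Let $u_{k,s'}$ maximize $f_{k,s'}$ over $\mathcal C_h^k-\theta_h^0$. As $\sum_{s'}f_{k,s'}(u)\le\|u\|_1$, we may take $L=K+1$. By (1), earlier episodes contribute at most $24\beta$ at $u_{k,s'}$. The current episode and $f_0$ contribute at most 2 each. So we may take $B=28\beta$.

By (1) again, $b_h^k(z_h^k)\le4\sum_{s'}f_{k,s'}(u_{k,s'})$. Hence $\sum_kb_h^k(z_h^k)\le Cd\beta\log(K+1)$.

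Finally, $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. So with probability at least $1-\zeta/3$, for all $h$, the sum of conditional expectations is at most $2\sum_kb_h^k(z_h^k)+2\log(3H/\zeta)$. ∎

### A.3 Proof of Theorem 4.2

Work on the event of Lemma A.2. Let $\alpha^k$ be the level selected in episode $k$, and let $\Psi_k$ be the minimized ratio.

**Step 1: total information.** For $p,p'\ge0$,
$$p'\le(1+1/H)p+(1+H)(\sqrt{p'}-\sqrt p)^2 .$$
Also $\mathrm{hel}_z(\theta_h^0,\xi)\le b_h(z)$ for $\xi\in\mathcal C_h$. Since $W_{h+1}\in[0,1]$,
$$W_h(z)\le(2H+3)b_h(z)+(1+1/H)\langle\theta_h^0,\phi^{W_{h+1}}(z)\rangle .$$
Unrolling under $\pi^k$ and applying Lemma A.2 gives $\sum_kW^k(\alpha^k)\le C\Lambda$.

We have $\overline V_1\ge V_1^\star$ and $\mathcal U(\theta^0)\subseteq\overline{\mathcal U}$, so the selected cost bounds the regret of the episode. Therefore
$$\mathrm{Regret}(K)\le\sum_k\Psi_k\big(1/n+W^k(\alpha^k)\big)\le C\Lambda\max_k\Psi_k .$$
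It remains to bound $\Psi_k$. Fix an episode, with optimistic policy $\pi$.

**Step 2: evaluation error.** Put
$$g_h(s)=\sup_{\xi\in\mathcal C_h}G_{(s,\pi_h(s))}(\theta_h^0,\xi),\qquad \mathrm{err}=\sum_{h<H}\max_{P\in\mathcal U(\theta^0)}\mathbb E_P^\pi\,g_h(s_h).$$
Consider any reward whose value functions lie in $[0,R]$. Let $\widetilde V$ evaluate $\pi$ using the supremum or the infimum of $\sigma(\xi,\cdot)$ over $\mathcal C_h$. For $h<H$,
$$|\widetilde V_h-V_h^\pi|(s)\le Rg_h(s)+\max_{q\in B(\theta_h^0)}\big\langle q,\phi^{|\widetilde V_{h+1}-V_{h+1}^\pi|}(s,\pi_h(s))\big\rangle .$$
Unrolling gives $|\widetilde V_1-V_1^\pi|(s_1)\le R\cdot\mathrm{err}$.

For the actual reward, the optimistic and pessimistic values of $\pi$ thus differ by at most $2H\,\mathrm{err}$. For the reward $\mathbf 1\{s_h\ne s\}$, we obtain $\overline m_h(s)\le m_h^\pi(s)+\mathrm{err}$.

Moreover, $\mathrm{err}\le SH\max_{h<H,s}m_h^\pi(s)g_h(s)$. So there is a test $T=(\pi,h,s,\xi)$ at $\theta^0$ with $\xi\in\mathcal C_h$ and $\mathrm{err}\le2SH\varepsilon_T$.

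**Step 3: deviations.** Suppose a policy $\pi'$ departs from $\pi$ at $(h',x)$ with probability $\eta'_{h'}(x)$. Couple the two policies until the first departure. For every kernel $P$, the probability of a departure by a given stage lies between the maximum and the sum of the numbers $\Pr_P^\pi(s_{h'}=x)\eta'_{h'}(x)$ up to that stage.

Applying the upper estimate to $\pi^\alpha$ and $P\in\overline{\mathcal U}$ gives
$$\mathrm{cost}(\alpha)\le2H\,\mathrm{err}+SH^2\alpha .\tag{3}$$
For arbitrary $\pi'$, the lower estimate and Step 2 give
$$\overline m_{h'}(x)\,\eta'_{h'}(x)\le\mathrm{dev}_T(\pi')+\mathrm{err}\qquad(h'\le h).$$

Let $\alpha$ be the smallest grid value that is at least $\min\{1,\mathrm{dev}_T(\pi')+\mathrm{err}\}$. Then $\eta'\le\eta$ through stage $h$. Backward induction from stage $h$, using $b_h\in[0,1]$, gives
$$W(\alpha)\ge\mathbb E^{\pi'}_{\theta^0}b_h(z_h)\ge I_T(\pi').$$
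Since $\alpha\le2(\mathrm{dev}_T(\pi')+\mathrm{err})+\alpha_0$, inequality (3) gives
$$\mathrm{cost}(\alpha)\le8S^2H^3\big(\varepsilon_T+\mathrm{dev}_T(\pi')\big)+1/K .$$
As $\pi'$ was arbitrary and $n\le K$, we conclude that $\Psi_k\le1+8S^2H^3M_n(T)$. ∎

### A.4 Proof of Theorem 4.3

Fix a test $T=(\pi,h,s,\xi)$ with $M=M_K(T)>0$. Put $z=(s,\pi_h(s))$, $G=G_z(\theta_h,\xi)$ and $\varepsilon=\varepsilon_T$. Taking $\pi'=\pi$ in Definition 4.1 shows $M\le K\varepsilon$. Thus $G>0$ and $\pi_h(s)\ne a^\circ$.

Let $\theta'$ be $\theta$ with $\theta_h$ replaced by $\xi$. The quantities in Definition 4.1 are symmetric in these two instances. Exchanging them if necessary, choose $V\in[0,1]^{\mathcal S}$ such that
$$\delta(z')=\sigma(\theta_h,\phi^V(z'))-\sigma(\xi,\phi^V(z'))$$
satisfies $\delta(z)=G$. Note that $|\delta|\le1$ and $\delta(\cdot,a^\circ)=0$.

**Rewards.** For $h'<h$, let $\ell_{h'}(x,a)=2\cdot\mathbf 1\{a\ne\pi_{h'}(x)\}$. At stage $h$, let
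$$\ell_h(z)=0,\qquad \ell_h(s,a^\circ)=G/2,\qquad \ell_h(x,a^\circ)=0\ \ (x\ne s),$$
and $\ell_h=2$ elsewhere. Call a penalty of 2 a *violation*. Set
$$r_{h'}=\frac{2-\ell_{h'}}3\ \ (h'<h),\qquad r_h(z')=\frac{3-\ell_h(z')-\sigma(\theta_h,\phi^V(z'))}3,\qquad r_{h+1}(x,a)=\frac{V(x)}3 .$$
Later rewards are zero. All rewards lie in $[0,1]$.

Let $X=\sum_{h'\le h}\ell_{h'}(z_{h'})$ and $X'=X+\delta(z_h)$. Both are nonnegative. By the Bellman equation, the robust values of $\pi'$ in the two instances are a constant minus $\frac13\max_P\mathbb E_P^{\pi'}X$ and minus $\frac13\max_P\mathbb E_P^{\pi'}X'$, respectively. Here $P$ ranges over the common uncertainty set of the stages before $h$.

The minimum over $\pi'$ of $\max_P\mathbb E_P^{\pi'}X$ is zero. For $X'$ it is at most $\varepsilon/2$, as one sees by following $\pi$ and playing $a^\circ$ at stage $h$.

**No policy is good in both instances.** If a violation occurs or $s_h=s$, then $X+X'\ge G$. Under the kernel attaining $m_h^\pi(s)$, this event has probability at least $m_h^\pi(s)$, by coupling $\pi'$ with $\pi$. Hence the suboptimalities in the two instances satisfy
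$$\mathrm{loss}(\pi')+\mathrm{loss}'(\pi')\ge\varepsilon/6 .\tag{4}$$

**Information is costly.** Obtain $\pi''$ from $\pi'$ by replacing $a^\circ$ at stage $h$ with the action of $\pi$. The default action gives no information, so $I_T(\pi')\le I_T(\pi'')$. Each departure of $\pi''$ from $\pi$ by stage $h$ is a violation by $\pi'$, so $\mathrm{dev}_T(\pi'')\le\frac32\mathrm{loss}(\pi')$. By the definition of $M$,
$$I_T(\pi')\le\big(\varepsilon+2\,\mathrm{loss}(\pi')\big)/M .\tag{5}$$

Let $N=\lceil M/(256\varepsilon)\rceil\le K$, and suppose the expected regret under $\theta$ is at most $M/512$. The instances differ only in their stage-$h$ transitions. By (5), the expected sum of conditional Hellinger terms over the first $N-1$ episodes is at most $1/128$. By Lemma C.2, the two laws of $(\pi^1,\dots,\pi^N)$ are within total variation $1/2$.

By (4), the two expected regrets then sum to at least $N\varepsilon/12\ge M/3072$. In all cases one of them is at least $M/6144$. Choosing $T$ with $M\ge M_K(\theta)/2$ finishes the proof. ∎

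## B Proofs in Section 5

For $0<t\le\mu\le1$, put
$$J_0=0,\qquad J_1=t^2,\qquad J_2=t^2/\mu,\qquad \Gamma=\begin{cases}t\mu^{\gamma-1}&\text{for TV and power divergences,}\\ 1/\log(e/t)&\text{for KL.}\end{cases}$$
We show that changing a cut of mass $\mu$ by $t$ gives information of order $J_i$ at grade $i$, and that $\Gamma$ controls the effect on the robust value.

### B.1 Two preliminary lemmas

**Lemma B.1.**

(a) If $G_z(\xi,\xi')>0$, there is a cut $U$ of $z$ such that $t=|\xi(U)-\xi'(U)|>0$ and $\mu=\max\{\xi(U),\xi'(U)\}$ satisfy $G_z(\xi,\xi')\le C\,\Gamma(t,\mu)$.

(b) Each $q\in B(\xi)$ satisfies $q_l\le C\xi_l^\gamma$ for power divergences, and $q_l\le C/\log(e/\xi_l)$ for KL.

*Proof.* (a) Let $v=\phi^V(z)$ for a maximizing $V$. Let $F,F'$ be the distribution functions of $v_l$ under $l\sim\xi$ and $l\sim\xi'$. Their values are masses of cuts. We use the formulas of Lemma C.1.

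For TV, the integral formula gives $G_z\le\|F-F'\|_\infty$.

For power divergences, the dual objective is zero at $\tau=0$ and negative outside $[0,a_\rho/(a_\rho-1)]$, so we may restrict $\tau$ to this interval. We have
$$\langle\xi,(\tau-v)_+^{1/\gamma}\rangle^\gamma=\Big(\int_0^\tau F(y)\,\gamma^{-1}(\tau-y)^{1/\gamma-1}dy\Big)^\gamma .$$
This is the $L^{1/\gamma}$ norm of $F^\gamma$ for a measure of total mass $\tau^{1/\gamma}$. Minkowski's inequality gives $G_z\le C\|F^\gamma-(F')^\gamma\|_\infty$. Now use $\mu^\gamma-(\mu-t)^\gamma\le t\mu^{\gamma-1}$.

For KL, put $t=\|F-F'\|_\infty$ and $\lambda_0=2/\log(e/t)$. The function $-\lambda\log\langle\xi,e^{-v/\lambda}\rangle$ is nondecreasing in $\lambda$. Restricting the dual to $\lambda\ge\lambda_0$ therefore loses at most $\rho\lambda_0$.

The two inner products are at least $e^{-1/\lambda}$ and differ by at most $t(1-e^{-1/\lambda})$. For $\lambda\ge\lambda_0$, the objectives thus differ by at most $\lambda(e^{1/\lambda}-1)t\le e^{1/\lambda_0}t=\sqrt{et}$. Both errors are $O(1/\log(e/t))$.

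(b) For power divergences, keep one summand of the constraint. For KL, data processing gives $\rho\ge q_l\log(1/\xi_l)-\log2$. ∎

**Lemma B.2.** Consider TV or a power divergence. Fix a type $(i,j)$, put $\kappa=\kappa_{ij}$, and let $n\ge1$.

(a) For all $0<t\le\mu\le1$, we have $\min\{n\Gamma,\ \Gamma/J_i,\ 1/J_j\}\le n^\kappa$.

(b) Some such $(t,\mu)$ satisfies $n\Gamma=n^\kappa$, $J_i\le1/n$ and $J_j\le n^{-\kappa}$.

*Proof.* From $t\le\mu\le1$ we get $\Gamma\le1$, $\Gamma\le J_1^{\gamma/2}$ and $\Gamma\le J_2^{\bar\gamma}$. Also $\Gamma=J_1^{\gamma-1/2}J_2^{1-\gamma}$. Hence $\Gamma\le J_i^aJ_j^b$ for the exponents below, where a factor with exponent zero is omitted.

| Type | Range | $(a,b)$ | $(t,\mu)$ for part (b) |
|---|---|---|---|
| $(2,2)$ | $\gamma\le1/2$ | $(\gamma,0)$ | $(n^{-1},n^{-1})$ |
| $(2,2)$ | $\gamma>1/2$ | $(1/2,0)$ | $(n^{-1/2},1)$ |
| $(1,2)$, $(0,2)$ | $\gamma\le1/2$ | $(0,\gamma)$ | $(n^{-\kappa},n^{-\kappa})$ |
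| $(1,2)$ | $\gamma>1/2$ | $(\gamma-1/2,1-\gamma)$ | $(n^{-1/2},n^{\kappa-1})$ |
| $(0,2)$ | $\gamma>1/2$ | $(0,1/2)$ | $(n^{-1/3},1)$ |
| $(1,1)$ | all | $(\gamma/2,0)$ | $(n^{-1/2},n^{-1/2})$ |
| $(0,1)$ | all | $(0,\gamma/2)$ | $(n^{-\kappa/2},n^{-\kappa/2})$ |
| $(0,0)$ | all | $(0,0)$ | $(1,1)$ |

Let $m$ be the minimum in (a). Then $(m/n)^{1-a}\le\Gamma^{1-a}\le m^{-a-b}$, so $m\le n^{(1-a)/(1+b)}$. In every row $(1-a)/(1+b)=\kappa$. Part (b) follows by substitution. ∎

### B.2 Upper bounds in Theorems 5.2 and 5.4

A test may involve weights at many different scales. The next lemma reduces it to two numbers.

**Lemma B.3.** Let $T=(\pi,h,s,\xi)$ be a test at any $\theta$, with $\varepsilon_T>0$. There are a witness of some type $(i,j)$ and numbers $0<t\le\mu\le1$ such that
$$\varepsilon_T\le C\,\Gamma(t,\mu),\qquad I_T(\pi)\ge J_i(t,\mu),\qquad\max_{\pi'}I_T(\pi')\ge J_j(t,\mu).$$

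*Proof.* Put $z=(s,\pi_h(s))$ and $u=\xi-\theta_h$. Take $U,t,\mu$ from Lemma B.1(a), applied to $\theta_h$ and $\xi$.

*Choosing the word.* Let $p(w)=\prod_{h'<h}\theta_{h',w_{h'}}$. Under any policy, the nominal law of $z_h$ is the mixture, with weights $p(w)$, of its laws under the words $w$. So a deterministic policy $\pi'$ reaches each pair in $R_h(w,\pi')$ with nominal probability at least $c\,p(w)$.

For power divergences, Lemma B.1(b) bounds every admissible kernel at stage $h'$ entrywise by $C\sum_l\theta_{h',l}^\gamma\phi_l$. Expanding the product over stages gives a word $w$ with $z\in R_h(w,\pi)$ and $m_h^\pi(s)\le Cp(w)^\gamma$.

For KL, the same expansion gives $m_h^\pi(s)\le C/\log(e/p(w))$, using
$$\log(e/x)\log(e/y)\ge\log(e/(xy))\qquad(0<x,y\le1).\tag{6}$$

For TV, take any $w$ with $p(w)\ge d^{-H}$. Then $m_h^\pi(s)\le Cp(w)$. Since $m_h^\pi(s)>0$, we have $z\in\bigcup_{w'}R_h(w',\pi)$.

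In all cases $p=p(w)>0$ and $\varepsilon_T\le C\,\Gamma(pt,p\mu)$. For KL this uses (6) once more.

*Choosing the direction.* There are finitely many sets $\mathcal Z$ of features and finitely many $U\subseteq[d]$. So there is $L\ge1$, depending only on the dictionary, with the following property. Whenever $\mathbf 1_U\in\mathrm{span}(\mathcal Z\cup\{\mathbf 1\})$, it has a representation whose coefficients have $\ell_1$ norm at most $L$.

Let $\mathcal Z$ be the set of features $x$ with $|\langle x,u\rangle|\le t/(2L)$. Since $|u(U)|=t$ and $u([d])=0$, the vector $\mathbf 1_U$ is not in this span. Choose $g$ orthogonal to the span with $g(U)\ne0$. Then $(h,w,\pi,z,U,g)$ is a witness, and every feature that detects $g$ satisfies $|\langle x,u\rangle|>t/(2L)$.

*Counting information.* Such a feature contributes at least
$$\frac{\langle x,u\rangle^2}{8\max\{\langle x,\theta_h\rangle,\langle x,\xi\rangle\}}$$
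to the Hellinger term of its pair. The maximum is at most 1, and it is at most $\mu$ if $x$ is supported in $U$.

If the witness has type $(i,j)$, we conclude that $I_T(\pi)\ge cpJ_i$ and $\max_{\pi'}I_T(\pi')\ge cpJ_j$, for some $c\le1$. Replacing $(t,\mu)$ by $(cpt,cp\mu)$ proves the lemma. ∎

In Definition 4.1, take $\pi'$ to be $\pi$ and then a maximizer of $I_T$. Since $\varepsilon_T+\mathrm{dev}_T\le2$, Lemma B.3 gives
$$M_n(T)\le C\min\{n\Gamma,\ \Gamma/J_i,\ 1/J_j\}.$$
Tests with $\varepsilon_T=0$ have $M_n(T)=0$.

For TV and power divergences, Lemma B.2(a) now yields $\sup_\theta M_n(\theta)\le Cn^\kappa$. With $\zeta=1/K$, we have $\Lambda=O(\log^2K)$, and the failure event adds at most $H$ to the expected regret. By Theorem 4.2, the expected regret is $O(\Lambda+K^\kappa\Lambda^{1-\kappa})$. This is $O(K^\kappa\log K)$ because $\kappa\ge1/2$.

For KL without a witness of type $(0,0)$, we have $j\ge1$, so $J_j\ge t^2$. If $t\ge n^{-1/4}$, then $1/J_j\le\sqrt n$. Otherwise $n\Gamma\le4n/\log n$. So $\sup_\theta M_n(\theta)=O(n/\log n)$, and Theorem 4.2 gives expected regret $O(K/\log K)$. The bound $HK$ always holds. ∎

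### B.3 Lower bounds in Theorems 5.2 and 5.4

Fix a witness $(h,w,\pi,z,U,g)$ of type $(i,j)$. Write $z=(s,\pi_h(s))$ and $U=\{l:v_l\le y\}$ with $v=\phi^V(z)$.

Given $\xi,\xi'$, set $\theta_{h'}=\mathbf e_{w_{h'}}$ for $h'<h$ and $\theta_h=\xi$, with later weights arbitrary. Consider the test $T=(\pi,h,s,\xi')$ at $\theta$.

We have $m_h^\pi(s)\ge c$. For KL and power divergences, the nominal kernel shows this. For TV, use the admissible weights $(1-\rho)\mathbf e_{w_{h'}}+\rho\mathbf 1/d$.

A nominal trajectory always has $z_h\in R_h(w)$. It has $z_h\in R_h(w,\pi)$ unless it departs from $\pi$. Let $I_{\rm on}$ and $I_{\rm off}$ be the maxima of $\mathrm{hel}_{z'}(\xi,\xi')$ over $R_h(w,\pi)$ and $R_h(w)$. Then $I_T(\pi')\le I_{\rm on}+I_{\rm off}\,\mathrm{dev}_T(\pi')$, so Theorem 4.3 gives
$$\mathcal R_K\ge c\min\Big\{\frac{G_z(\xi,\xi')}{1/K+I_{\rm on}},\ \frac1{I_{\rm off}}\Big\}.\tag{7}$$
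It remains to choose $\xi$ and $\xi'$.

**I. TV and power divergences.** Let $U'\subseteq U$ be the smallest sublevel set of $v$ with $g(U')\ne0$. It is a proper subset of $[d]$. Put
$$y'=\min_{l\notin U'}v_l,\qquad \Xi(u)=\sum_{l\in U'}u_l(y'-v_l)^{1/\gamma}.$$
By minimality, $g$ sums to zero on every level set of $v$ in $U'$ except the highest. Hence $\Xi(g)\ne0$.

Choose $\xi^0$ with support exactly $[d]\setminus U'$, and let $\omega$ be its mass on $\{l:v_l=y'\}$. Take $\omega$ large enough that $\omega>1-\rho$ for TV, and $a_\rho\omega^\gamma>1$ for power divergences.

We claim that for every fixed $u$ that is positive on $U'$ and has $u([d])=0$,
$$\sigma(\xi^0+\mu u,v)=\sigma_0-A\,(\mu\,\Xi(u))^\gamma+o(\mu^\gamma)\qquad(\mu\downarrow0),\tag{8}$$
where $\sigma_0$ and $A>0$ do not depend on $u$.

For TV and small $\mu$, the distribution function in Lemma C.1 is below $1-\rho$ to the left of $y'$, and above $1-\rho$ from $y'$ on. Its integral up to $y'$ is $\mu\,\Xi(u)$. So (8) holds with $A=1$.

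For power divergences, substitute $\tau=y'+\mu^\gamma x$ in the dual objective, subtract $y'$, and divide by $\mu^\gamma$. The resulting concave functions converge locally uniformly to
$$\Phi(x)=x-a_\rho\big(\Xi(u)+\omega x_+^{1/\gamma}\big)^\gamma .$$
Since $a_\rho\omega^\gamma>1$, the function $\Phi$ is negative everywhere and tends to $-\infty$ at both ends. By concavity the maxima converge. Rescaling $x$ shows that $\max\Phi=-A\,\Xi(u)^\gamma$ with $A>0$ independent of $u$. This proves (8).

Fix $u$ with $u([d])=0$ such that $u$ and $u+g$ are both positive on $U'$. By (8), there is $\mu_0\in(0,1]$ such that for all $\mu\in(0,1]$, the segment from $\xi^0+\mu_0\mu u$ to $\xi^0+\mu_0\mu(u+g)$ has two properties:

- it lies in the simplex, with coordinates at least $c\mu$ on $U'$ and at least $c$ elsewhere;
- the values of $\sigma(\cdot,v)$ at its ends differ by at least $c\mu^\gamma$.

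Given $t\le\mu$, divide the segment into $\lceil\mu/t\rceil$ equal pieces. The endpoints $\xi,\xi'$ of some piece satisfy
$$\xi'-\xi=t'g\ \text{ with }0<t'\le t,\qquad G_z(\xi,\xi')\ge c\,t\mu^{\gamma-1}.$$

A nonzero feature $x$ contributes at most $t^2\langle x,g\rangle^2/\langle x,\xi\rangle$ to a Hellinger term. This is zero if $x$ does not detect $g$. It is $O(t^2)$ if $x$ is not supported in $U$, and it is $O(t^2/\mu)$ in any case. Thus $I_{\rm on}\le CJ_i$ and $I_{\rm off}\le CJ_j$.

Take $(t,\mu)$ from Lemma B.2(b) with $n=K$. Then (7) gives $\mathcal R_K\ge cK^{\kappa_{ij}}$. This completes the proof of Theorem 5.2.

**II. KL-divergence.** The vector $v$ is not constant, so choose $l,l'$ with $v_l>v_{l'}$. Let $\xi=\mathbf e_l$ and $\xi'=(1-1/K)\mathbf e_l+\mathbf e_{l'}/K$. Then $I_{\rm on},I_{\rm off}\le1/K$ and $\sigma(\xi,v)=v_l$.

For large $K$ and $\eta=\rho/(2\log K)$, the weights $q=(1-\eta)\mathbf e_l+\eta\mathbf e_{l'}$ satisfy
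$$D_{\rm KL}(q\|\xi')\le\eta\log K+2/K\le\rho .$$
Thus $G_z(\xi,\xi')\ge c/\log K$, and (7) gives $\mathcal R_K\ge cK/\log K$.

Now suppose the type is $(0,0)$. Since $g(U)\ne0$, the exponential sum $\langle g,e^{-v/\lambda}\rangle$ is nonzero for all small $\lambda>0$. For $\xi$ in the open simplex, define the distribution $\xi^\lambda$ by $\xi^\lambda_l\propto\xi_le^{-v_l/\lambda}$. The dual objective is concave in $\lambda$, with derivative $D_{\rm KL}(\xi^\lambda\|\xi)-\rho$.

Take an interior $\xi$ with mass less than $e^{-\rho}$ on $\arg\min v$. Its derivative is positive for all small $\lambda$. Fix such a $\lambda$ with $\langle g,e^{-v/\lambda}\rangle\ne0$. As $\xi$ approaches a vertex, the derivative at this $\lambda$ tends to $-\rho$. By continuity, there is an interior $\xi$ at which $\lambda$ is a dual maximizer.

Move from this $\xi$ a short distance along $g$ or $-g$ to an interior point $\xi'$ with $\langle\xi',e^{-v/\lambda}\rangle<\langle\xi,e^{-v/\lambda}\rangle$. Then $\sigma(\xi',v)>\sigma(\xi,v)$, while $I_{\rm on}=I_{\rm off}=0$. By (7), $\mathcal R_K\ge cK$. This completes the proof of Theorem 5.4. ∎

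### B.4 Proof of Corollary 5.3

Use the notation of Appendix A.3. Let $\xi\in\mathcal C_h$ and $u=\xi-\theta_h^0$. For TV,
$$G_z(\theta_h^0,\xi)\le\max_{U\text{ cut of }z}|u(U)|,\qquad \mathrm{hel}_z(\theta_h^0,\xi)\ge\tfrac18\sum_{s'}\langle\phi(s'|z),u\rangle^2 .$$
As in Step 3, $u^\top\Sigma_h^\pi u\le8W(\alpha_0)$, and $u^\top\Sigma_h^{\pi'}u\le8W(1)$ for every $\pi'$. By Jensen's inequality,
$$\mathrm{err}\le H\sqrt{8C_{\rm on}W(\alpha_0)},\qquad \mathrm{err}\le H\sqrt{8C_{\rm off}W(1)},$$
whenever the respective constant is finite.

By (3) at $\alpha_0$ and the inequality $1/n+W\ge2\sqrt{W/n}$, the first bound gives $\Psi_k\le1+H^2\sqrt{8C_{\rm on}n}$.

The levels $\alpha_0$ and $1$ also give $\Psi_k\le1+\min\{2Hn\,\mathrm{err},\ H/W(1)\}$. Using $\min\{x,y\}\le x^{2/3}y^{1/3}$, we get $\Psi_k\le1+(32H^5n^2C_{\rm off})^{1/3}$.

Substitute both bounds into $\mathrm{Regret}(K)\le C\Lambda\max_k\Psi_k$. ∎

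### B.5 Proof of Proposition 5.6

Given a CNF formula, build a layered model with $d=3$. The default action leads to a sink at which all modes agree. The other action first selects a uniformly random clause, independently of the mode.

There follows one stage per variable. Mode 1 sets the variable to true, and modes 2 and 3 set it to false. The state records the layer, the clause, the latest truth value, and whether the clause has been satisfied. At the next stage, which is stage $H-1$, the action has the aliased modes of Section 5.3 if the clause is satisfied, and the clear modes otherwise.

At a variable stage, the only nontrivial cuts are $\{1\}$ and $\{2,3\}$. Their indicators are features of $R_h(w)$ for every $w$, so no witness there has type $(0,0)$.

At stage $H-1$, a word encodes an assignment, and $R_{H-1}(w)$ contains a clear pair exactly when that assignment falsifies a clause. If the formula is unsatisfiable, every witness at this stage has $j=2$. If $w$ encodes a satisfying assignment, then $U=\{1\}$ and $g=(1,-2,1)$ give a witness of type $(0,0)$. By Theorems 5.2 and 5.4, the regret is linear exactly when the formula is satisfiable. ∎

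## C Auxiliary lemmas

**Lemma C.1 (Dual formulas).** Let $v_{\min}=\min_lv_l$, $F(y)=\xi(\{l:v_l\le y\})$ and $a_\rho=(1+\rho)^{1-\gamma}$. Then $\sigma(\xi,v)$ equals

$$\max_{\tau\ge v_{\min}}\big\{\langle\xi,\min\{v,\tau\}\rangle-\rho(\tau-v_{\min})\big\}=v_{\min}+\int_{v_{\min}}^\infty(1-\rho-F(y))_+\,dy\qquad\text{for TV},$$

$$\sup_{\lambda>0}\big\{-\lambda\log\langle\xi,e^{-v/\lambda}\rangle-\lambda\rho\big\}\qquad\text{for KL},$$

$$\max_{\tau\in\mathbb R}\big\{\tau-a_\rho\langle\xi,(\tau-v)_+^{1/\gamma}\rangle^\gamma\big\}\qquad\text{for }D_\gamma .$$

The TV formula follows by moving mass $\rho$ from the largest values of $v$ to the smallest. The KL formula is in [13, 14]. The power formula is [7, Lemma 1], with the radius rescaled and $v$ negated.

The last lemma is a form of Hellinger subadditivity [8, 15]. We include a proof.

**Lemma C.2.** Let $\mathbb P,\mathbb P'$ be laws of a finite sequence of observations. Let $X_l$ be $\mathrm{hel}$ between the conditional laws of observation $l$ given the past. Then
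$$D_{\rm TV}(\mathbb P\|\mathbb P')\le\tfrac14+32\,\mathbb E_{\mathbb P}\sum_lX_l .$$

*Proof.* Halt just before the first observation that would bring $\sum_lX_l$ above $1/32$. This rule depends only on the past. Let $p_l,p_l'$ be the conditional likelihoods.

In the halted experiment, $\prod_l\sqrt{p_l'/p_l}/(1-X_l)$ has mean one under $\mathbb P$, and $\prod_l(1-X_l)\ge31/32$. The halted laws therefore have Hellinger affinity at least $31/32$, so their total variation distance is at most $1/4$.

For any event $\mathcal E$, it follows that $\mathbb P(\mathcal E)\le\mathbb P'(\mathcal E)+\frac14+\mathbb P(\text{halt})$. Markov's inequality bounds the last term. ∎
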